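\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ep}{\epsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\Err}{\mathit{Error}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}

\title{High precision integration of smooth systems\\ from low precision stage values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed precision Runge--Kutta methods obtain their accuracy from function evaluations at
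high precision stage values. We determine what can be achieved when every stage value must
lie on a grid of spacing $\ep$, the function values are returned with accuracy $\eta$, and
the remaining arithmetic is exact. The vector field has bounded derivatives in the maximum
norm, and no constant depends on the dimension. For fields with $r\ge2$ derivatives, the
best worst-case error of a deterministic method with $N$ evaluations is of order
$N^{-r}+\ep^r+\eta$, and an explicit time-marching method attains it. The stage values
therefore need only a fraction $1/r$ of the digits of the answer, at a constant factor in
the number of evaluations. For polynomial fields with bounded solutions the term in $\ep$
disappears. For deterministic one-step methods of a fixed order and sufficiently smooth
fields, $\Theta(m^2)$ evaluations per step are necessary and sufficient to lower the error
floor from $\ep$ to $\ep^m$ in all dimensions. No such method with a fixed number of
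evaluations reaches the floor $\ep^r$ on fields with $r$ derivatives.
\end{abstract}

\section{Introduction}
We are concerned with large systems of ordinary differential equations
\begin{equation}\label{ode}
u'=F(t,u),\qquad u(0)=u_0\in\R^d,\qquad 0\le t\le1 .
\end{equation}
A Runge--Kutta method learns about $F$ only by evaluating it at the stage values:
\begin{equation}\label{rk}
y^{(i)}=u^n+\dt\sum_{j=1}^sA_{ij}F(t_n+c_j\dt,y^{(j)}),\qquad
u^{n+1}=u^n+\dt\sum_{j=1}^sb_jF(t_n+c_j\dt,y^{(j)}).
\end{equation}
Grant \cite{Grant} showed that some of these evaluations can be replaced by low precision
ones, $F^\ep=F+O(\ep)$, if later high precision evaluations damp the perturbation. The
stability of such methods is studied in \cite{BGG,Driscoll}, and stabilized explicit
methods are treated in \cite{Croci}. If every evaluation is in low precision, these
analyses give
\[ \Err=O(\dt^p)+O(\ep), \]
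and the floor $O(\ep)$ remains when the solution is accumulated in high precision
\cite{Celledoni,Barad}.

The floor has two sources: the value of $F$ is inexact, and its argument has been rounded.
Nothing can be done about the first in the worst case. The second arises whenever $F$ reads
a low precision copy of the state, and it is reported in \cite{Barad} to be the dominant
one in single precision flow simulations. It is the only source when $F$ is a polynomial
evaluated exactly on short integers.

Our goal is to find out how far this second source can be suppressed, and at what cost. We
require every argument of $F$ to lie on the grid $\ep\Z^d$, allow an error $\eta$ in the
values, and do all other arithmetic exactly. We assume that the derivatives of $F$ are
bounded in the maximum norm, so the constants are not uniform in stiffness. They are
uniform in $d$. We prove the following.

\begin{enumerate}
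\item If $F$ has $r\ge2$ bounded derivatives, there is an explicit method with a bounded
average number of evaluations per step and
\[ \Err=O(\dt^r)+O(\ep^r)+O(\eta). \]
No deterministic method improves any of the three terms (Theorem \ref{thm:main} and
Proposition \ref{prop:all}). In particular, order $r$ is possible with stage values on a
grid as coarse as $\dt$.
\item If $F$ is a polynomial in $u$ with coefficients of class $C^p$ in $t$, and the
solution is bounded, the same method has $\Err=O(\dt^p)+O(\eta)$. A fixed low precision
format then causes no floor (Theorem \ref{thm:main}).
\item For sufficiently smooth $F$, any explicit Runge--Kutta method reaches the floor
$\ep^m$ with $4(m-1)^2+1$ evaluations per stage (Theorem \ref{thm:rk}). A deterministic
one-step method that does so in all dimensions needs at least $(m-1)^2$ evaluations per
step. With a fixed number of evaluations it cannot match the first result
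(Theorem \ref{thm:barrier}).
\end{enumerate}

With unrestricted arguments, the optimal error from $N$ evaluations is known to be of order
$N^{-r}+\eta$ \cite{KP}. In a fixed dimension the floor $\ep^r$ is also easy to reach, by
interpolating $F$ on the grid, but this takes $\binom{d+r-1}{r-1}$ evaluations per stage.
The difficulty is to remove the dependence on $d$. Stochastic rounding \cite{SR} has no
such cost, but leaves a bias of order $\ep^2$ for nonlinear $F$. For linear and bilinear
maps, the splitting of Ozaki, Ogita, Oishi and Rump \cite{Ozaki} gives any accuracy, with a
number of products that grows with the number of digits required.

We borrow the splitting of a vector into low precision digits from \cite{Ozaki}. Treating
digits as the coefficients of a polynomial that is sampled at small integers is Toom's idea
for multiplication \cite{Toom}, and a related device is used for polynomial maps in
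\cite{Yu}. The method of Section \ref{sec:multi} telescopes over time scales, as multilevel
methods do \cite{Heinrich}. Like sigma-delta quantization for linear functionals \cite{DD},
it trades smoothness in time for precision. The use of integer determinants in the lower
bound is in the spirit of \cite{BP}.

Section \ref{sec:example} presents the simplest case. Section \ref{sec:framework} fixes the
model and proves the barriers, and Section \ref{sec:methods} constructs the methods.

\section{Motivating example: the midpoint rule with half of the digits}\label{sec:example}
Let $\fl(y)$ be a nearest point of $\ep\Z^d$, let $F$ be autonomous, and put
$F^\ep(y)=F(\fl(y))$. The explicit midpoint rule with rounded stage values is
\begin{equation}\label{mid}
y^{(1)}=u^n+\tfrac12\dt\,F^\ep(u^n),\qquad u^{n+1}=u^n+\dt\,F^\ep(y^{(1)}).
\end{equation}
It has $\Err=O(\dt^2)+O(\ep)$, and the second term does occur. For $x'=0$, $z'=x$ with
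$x(0)=\ep/4$, the computed $z$ never moves.

The perturbation $F-F^\ep$ is discontinuous, so the order conditions of \cite{Grant} treat
it as arbitrary. However, we know exactly what was rounded away, and we can magnify it and
round it again. With $\theta=\sqrt\ep$, two such steps give
\[ y=q_0+\theta q_1+\theta^2q_2+O(\ep^2),\qquad q_0,q_1,q_2\in\ep\Z^d,\qquad q_1,q_2=O(\theta). \]
The parabola $P(\xi)=q_0+\xi q_1+\xi^2q_2$ passes close to $y$ at $\xi=\theta$, and it
passes through a grid point at every integer $\xi$. We interpolate $F(P(\xi))$ at
$\xi=0,\dots,4$ and evaluate the interpolant at $\theta$.

The quadratic Taylor polynomial of $F$ has about $d^2/2$ coefficients per component. Along
the parabola it is a quartic in one variable, so five points reproduce it. The cubic
remainder is $O(\theta^3)$ at the four outer points, whose weights are $O(\theta)$. Using
this formula in place of $F^\ep$ in \eqref{mid} gives
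\[ \Err=O(\dt^2)+O(\ep^2) \]
in every dimension. Five accurate evaluations at low precision arguments double the number
of correct digits.

\section{A general framework for low precision stage values}\label{sec:framework}

\subsection{The model}
We write $\|\cdot\|$ for the maximum norm and for the induced norm of multilinear maps, and
$D$ for differentiation in $u$. Let $0<\ep\le\frac12$, $0\le\eta\le1$ and $\G=\ep\Z^d$. An
\emph{evaluation} takes $t\in[0,1]$ and $q\in\G$ and returns any vector within $\eta$ of
$F(t,q)$. A method knows $u_0$, $\ep$ and $\eta$, and has no other access to $F$.

Fix $M\ge1$. For $r\ge2$ and $p\ge1$ we consider two classes of problems \eqref{ode}.
\begin{itemize}
\item $\cF_r$: the field is $C^r$, and $\|\partial_t^aD^bF\|\le M$ for $a+b\le r$.
\item $\cP_{r,p}$: the field is $F(t,u)=\sum_{k<r}B_k(t)[u,\dots,u]$, where the $k$-linear
maps $B_k$ are $C^p$ in $t$ with $\|\partial_t^aB_k\|\le M$ for $a\le p$, and the solution
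satisfies $\|u(t)\|\le M$.
\end{itemize}
Positive constants $c,C$ may depend on $M$, on the integers $r,p,K$, on the exponent $m$
and on the Butcher coefficients. They never depend on $d$, $\ep$, $\eta$ or $\dt$. Upper
bounds on the error hold at all time levels, and lower bounds hold at $t=1$.

The fixed grid also covers floating point formats. If $R$ is a power of two, the numbers
with a $b$-bit significand contain $\ep\Z\cap[-R,R]$ for $\ep=2^{-b}R$, and our methods only
use points at a bounded distance from the solution. Conversely, the barriers in $\ep$ in
this section use only the grid within distance one of $u_0$, and $u_0$ can be translated to
the middle of $[4,8]^d$, where floating point numbers are equally spaced.

\subsection{A barrier for all methods}
\begin{proposition}\label{prop:all}
Let $d\ge2$. Every deterministic method with at most $N\ge1$ evaluations has worst-case
error at least $c(N^{-r}+\ep^r+\eta)$ on $\cF_r$, and at least $c(N^{-p}+\eta)$ on
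$\cP_{r,p}$.
\end{proposition}
\begin{proof}
This is the usual adversary argument. Take $u_0=(\ep/2,0,\dots,0)$ and answer every
evaluation by zero. Let $F=\pm(0,\dots,0,f)$, and let $\chi\ge0$ be a smooth function
supported in $(0,1)$ with $\chi(1/2)=1$. The zero answers are admissible for $f=\eta$ and
for $f=c\ep^r\chi(u_1/\ep)$. They are also admissible for $f=cN^{-r}\sum_k\chi(2Nt-k)$,
where $k$ runs over the at least $N$ intervals $(k/2N,(k+1)/2N)\subset[0,1]$ that contain
no evaluation time. The method cannot distinguish the two signs, so for one of them its
error is at least $\eta$, $c\ep^r$ or $cN^{-r}$, respectively. For $\cP_{r,p}$ use the
first and third choices, with $p$ in place of $r$.
\end{proof}

\subsection{Two barriers for one-step methods}
On an autonomous problem, a \emph{one-step method with $K$ evaluations} is a deterministic
rule, the same at every step, of the following kind. Given $u^n$, it selects at most $K$
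grid points, each of which may depend on the values found at the previous ones. It then
returns $u^{n+1}$, and $u^{n+1}=u^n$ if all the values were zero. The rule may be nonlinear
and may depend on $\dt$, $\ep$ and $d$.

\begin{theorem}\label{thm:barrier}
Fix $K\ge1$ and $r\ge2$, and let $d\ge C\log(1/\ep)$. For every one-step method with $K$
evaluations and every step size there is an autonomous problem in $\cF_r$ on which, even
with $\eta=0$,
\[ \Err\ge c\,\ep^{\alpha},\qquad
\alpha=\min\Big\{1+\sqrt K,\ \ r-(r-1)\big(1-\tfrac1r\big)^{K-1}\Big\}. \]
\end{theorem}

The first exponent limits what $K$ evaluations can do however smooth $F$ is. The second is
always less than $r$. To prove the theorem we construct a smooth function that vanishes at
$K$ given grid points and is not too small at a well chosen point $y$.

For affinely independent $q_0,\dots,q_k\in\G$, let $Z$ be the $d\times k$ integer matrix
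with columns $(q_i-q_0)/\ep$. Let $\Lambda\ge1$ be the largest absolute value of its
$k\times k$ minors, with $\Lambda=1$ if $k=0$. We write $\aff$ for the affine hull.

\begin{lemma}\label{lem:point}
If $d\ge C\log(1/\ep)$, there is $y\in[0,\ep]^d$ such that
\[ \dist(y,\aff\{q_0,\dots,q_k\})\ge c\,\ep/\Lambda \]
for all $k<K$ and all affinely independent $q_0,\dots,q_k\in\G$ within distance one of $y$.
\end{lemma}
\begin{proof}
Put $c=1/(4K3^K)$ and choose $y$ uniformly at random. Suppose that the inequality fails, so
that $y=q_0+\ep Zw+e$ with $w\in\R^k$ and $\|e\|<c\ep/\Lambda$. Let $I$ be a set of $k$ rows
with $|\det Z_I|=\Lambda$. By Cramer's rule every row of $Z$ has the form
$Z_a=\gamma_aZ_I$ with $\gamma_a\in[-1,1]^k$. It therefore belongs to
\[ \Omega=\Z^k\cap[-1,1]^kZ_I . \]
This set has at most $3^k\Lambda$ elements, because $[-1,2)^kZ_I$ consists of $3^k$
fundamental domains of a sublattice of index $\Lambda$.

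Define $w^*=Z_I^{-1}(y-q_0)_I/\ep$. Then $\ep Z_I(w^*-w)=e_I$, and hence
$|\ep Z_a(w^*-w)|\le k\|e\|$ for every $a$. So for each $a\notin I$, the number $y_a/\ep$
lies within $Kc/\Lambda$ of the set $\Omega w^*+\Z$. That set is determined by $y_I$ and the
data $(k,I,Z_I,(q_0)_I)$. For fixed data, conditioning on $y_I$ shows that this event has
probability at most $(2Kc\,3^k)^{d-k}\le2^{K-d}$.

The entries of $Z_I$ and $q_0/\ep$ are integers of modulus at most $2/\ep$, so there are at
most $Kd^K(5/\ep)^{K^2}$ choices of data. The total probability is less than one when
$d\ge C\log(1/\ep)$.
\end{proof}

We fix this $y$. A single subspace through all the evaluation points may pass very close to
$y$, so we cover them by several.

\begin{lemma}\label{lem:cover}
Let $Q$ consist of $\kappa\le K$ grid points within distance one of $y$. Then $Q$ has a
partition into sets $S_1,\dots,S_l$ with
\[ \prod_{i=1}^l\dist(y,\aff S_i)\ge c\,\ep^{1+\sqrt\kappa}. \]
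\end{lemma}
\begin{proof}
We use induction on $\kappa$. For $\kappa=0$ the product is empty. Otherwise put
$\lambda=1/(2\sqrt\kappa)$. Let $V_k$ be the largest absolute value of a $k\times k$ minor
of the matrix with columns $q-y$, $q\in Q$, and let $V_0=1$.

Suppose first that $V_k>\ep^{\lambda k}V_{k-1}$ for some $1\le k\le\kappa$. Let $S\subset Q$
be the $k$ points whose columns $v_1,\dots,v_k$ attain $V_k$. A point of $\aff S$ is $y+v$
with $v=\sum w_iv_i$ and $\sum w_i=1$, and some $|w_i|\ge1/k$. Replacing $v_i$ by $v$
multiplies the minor by $w_i$. Expanding along that column gives
$V_k/k\le k\|v\|V_{k-1}$, so
\[ \dist(y,\aff S)\ge\ep^{\lambda k}/k^2 . \]
We apply the induction hypothesis to $Q\setminus S$ and use
$\lambda k+\sqrt{\kappa-k}\le\sqrt\kappa$.

In the remaining case $V_k\le\ep^{\lambda k^2/2}$ for all $k\le\kappa$. Let
$q_0,\dots,q_k\in Q$ be an affine basis of $\aff Q$. Since $q_i-q_0=(q_i-y)-(q_0-y)$,
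multilinearity gives $\ep^k\Lambda\le(k+1)V_k$. By Lemma \ref{lem:point},
\[ \dist(y,\aff Q)\ge c\,\ep^{1+k-\lambda k^2/2}\ge c\,\ep^{1+1/(2\lambda)}
=c\,\ep^{1+\sqrt\kappa}, \]
and the trivial partition suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Write $u=(x,z)\in\R^{d-1}\times\R$, apply the lemmas in $\R^{d-1}$, and take $u_0=(y,0)$.
Let $Q^*$ be the set of $x$-components of the points that the method selects from $u_0$
when all values are zero. If $f$ vanishes on $Q^*$ and $F=(0,f(x))$, then $u^n=u_0$ for all
$n$, while $z(1)=f(y)$. It remains to find such an $f$, with derivatives of order at most
$r$ bounded by $M$, for which $f(y)\ge c\ep^\alpha$.

For an affine subspace $L$ not containing $y$, duality gives an affine function $a_L$ with
Lipschitz constant one such that $a_L=0$ on $L$ and $a_L(y)=\dist(y,L)$. If at most $K$ such
subspaces $L_i$ cover $Q^*$ and $0<\rho\le1$, then
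\begin{equation}\label{test}
f=c\,\rho^r\prod_i\tanh(a_{L_i}/\rho)
\quad\text{is admissible, and}\quad
f(y)\ge c\,\rho^r\prod_i\min\{1,\dist(y,L_i)/\rho\}.
\end{equation}
We cover each point of $Q^*$ at distance greater than one from $y$ by itself. This
contributes a factor one to the last product. Let $Q$ be the set of the remaining $\kappa$
points. Taking $\rho=1$ and the partition of Lemma \ref{lem:cover} gives
$f(y)\ge c\ep^{1+\sqrt K}$.

For the second exponent we may assume $\kappa\ge1$, since otherwise $f(y)\ge c$. Number the
points $q_1,\dots,q_\kappa$ of $Q$ so that their distances from $y$ satisfy
$\rho_1\le\dots\le\rho_\kappa$, and put $\rho_{\kappa+1}=1$. Lemma \ref{lem:point} gives
$\rho_1\ge c\ep$. Let
\[ X_j=\prod_{i=2}^j(\rho_i/\ep),\qquad X_1=1. \]
An affine basis of $\{q_1,\dots,q_j\}$ with base point $q_1$ has $\Lambda\le CX_j$, because
$\|q_i-q_1\|\le2\rho_i$ and every factor of $X_j$ is at least $c$. The affine hull of these
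points is thus at distance between $c\ep/X_j$ and $\rho_1$ from $y$. Use this hull in
\eqref{test}, cover all other points singly, and take $\rho=\rho_{j+1}$. This gives a
function $f_j$ with
\[ f_j(y)\ge c\,\rho_{j+1}^{r-1}\,\ep/X_j,\qquad 1\le j\le\kappa . \]
Write $\max_jf_j(y)=\Gamma\ep^r$ and $Y_j=\Gamma X_j$, so that
$(\rho_{j+1}/\ep)^{r-1}\le CY_j$. For $j<\kappa$ this yields
$Y_{j+1}\le CY_j^{r/(r-1)}$, and for $j=\kappa$ it yields $\ep^{1-r}\le CY_\kappa$. Since
$Y_1=\Gamma$, we obtain
\[ \Gamma\ge c\,\ep^{-(r-1)(1-1/r)^{\kappa-1}}\ge c\,\ep^{-(r-1)(1-1/r)^{K-1}}. \qedhere\]
\end{proof}

\section{Methods that reach the barriers}\label{sec:methods}
We use one standard fact \cite[Section II.3]{HNW}. If $F$ has $p$ bounded derivatives and
each function value in an explicit Runge--Kutta method of order $p$ is perturbed by at most
$\beta$, then the global error is at most $C(\dt^p+\beta)$. The proof involves only norms of
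derivatives of $F$, so $C$ does not depend on $d$.

\subsection{Runge--Kutta methods with error floor $\ep^m$}
Let $m\in\{\frac32,2,\frac52,\dots\}$, and put $\ell=2m-2$ and $\theta=\sqrt\ep$. Given a
stage value $y$, compute
\[ q_0=\fl(y),\quad x_0=y-q_0,\qquad
q_j=\fl(x_{j-1}/\theta),\quad x_j=x_{j-1}/\theta-q_j,\qquad j=1,\dots,\ell . \]
Define
\begin{equation}\label{Fhat}
P(\xi)=\sum_{j=0}^{\ell}\xi^jq_j,\qquad
\widehat F(t,y)=\sum_{i=0}^{\ell^2}w_i\,F(t,P(i)),\qquad
w_i=\prod_{\substack{0\le k\le\ell^2\\ k\ne i}}\frac{\theta-k}{i-k}.
\end{equation}
Every $P(i)$ is a grid point. Section \ref{sec:example} is the case $m=2$.

\begin{theorem}\label{thm:rk}
Take an explicit Runge--Kutta method \eqref{rk} of order $p$ and replace $F$ by
$\widehat F$. The resulting method makes $4(m-1)^2+1$ evaluations per stage. On $\cF_r$ with
$r\ge\max\{p,2m-1\}$ it has
\[ \Err\le C(\dt^p+\ep^m+\eta). \]
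\end{theorem}
\begin{proof}
We suppress $t$. By construction $\|x_j\|\le\ep/2$, $\|q_j\|\le\theta$ for $j\ge1$, and
$y=P(\theta)+\theta^\ell x_\ell$. Hence $\|F(y)-F(P(\theta))\|\le M\ep^m$.

Let $T$ be the Taylor polynomial of $F$ of degree $\ell$ at $q_0$. Then $T\circ P$ has degree
at most $\ell^2$, so $\sum_iw_iT(P(i))=T(P(\theta))$. For $0\le\xi\le\ell^2$ we have
\[ \|(F-T)(P(\xi))\|\le C(\theta\xi)^{\ell+1}. \]
This remainder vanishes at $\xi=0$, and $|w_i|\le C\theta$ for $i\ge1$. Therefore
$\|\widehat F(y)-F(P(\theta))\|\le C\theta^{\ell+2}=C\ep^m$. Since $\sum|w_i|\le C$, the
errors in the returned values add at most $C\eta$.
\end{proof}

Conversely, suppose that a one-step method with $K$ evaluations satisfies this bound on some
class $\cF_r$, for all $d$, $\ep$ and $\dt$. Letting $\dt\to0$ and then $\ep\to0$ in Theorem
\ref{thm:barrier} gives $K\ge(m-1)^2$. For each fixed order $p$, the cost of the floor
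$\ep^m$ is therefore $\Theta(m^2)$ evaluations per step.

\subsection{Evaluation from binary digits}
To reach the floor $\ep^r$ on $\cF_r$ we use points within $O(\ep)$ of the stage value. For
$i\ge0$ let $[x]_i$ be the result of rounding each component of $x$ to the nearest multiple
of $2^{-i}\ep$. Define the \emph{digits} of $x$ by
\[ z_i(x)=2^i\big([x]_i-[x]_{i-1}\big),\quad i\ge1,
\qquad\text{so that}\qquad [x]_I=[x]_0+\sum_{i=1}^I2^{-i}z_i(x). \]
Each digit lies in $\G$ and has norm at most $3\ep/2$, hence at most $\ep$.

Given a tolerance $\beta>0$, let $I\ge0$ be the least integer with $2^{-I}\ep\le\beta$. Let
$k_\beta(x)\le I$ be the number of nonzero vectors among $z_1(x),\dots,z_I(x)$. This number
is small when $x$ is close to a point with a short expansion:
\begin{equation}\label{gap}
\dist(x,2^{-\kappa}\G)\le\gamma,\quad\gamma\ge\beta
\qquad\Longrightarrow\qquad k_\beta(x)\le\kappa+3+\log_2(\gamma/\beta)
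\end{equation}
for every integer $\kappa\ge0$. Indeed, $[x]_i$ is the same point for all $i\ge\kappa$ with
$2^{-i}\ep>2\gamma$. A nonzero digit with $\kappa<i\le I$ must therefore satisfy
$\beta/2<2^{-i}\ep\le2\gamma$.

In the next lemma the number of digits determines the cost but does not enter the error.

\begin{lemma}\label{lem:digits}
Fix $t$. Let $r\ge2$, $y\in\R^d$ and $\|x\|<\ep/2$. Suppose that $\|DF\|\le M_1$ and
$\|D^rF\|\le M_r$ within distance $(r+1)\ep$ of $y$. Put $k=k_\beta(y)+k_\beta(x)$. From at
most $(k+1)^{r-1}$ evaluations, at points within $r\ep$ of $y$, one can compute
\begin{align*}
&F(y)&&\text{with error at most}\quad M_1\beta+C_0^r(M_r\ep^r+\eta),\\
&F(y+x)-F(y)&&\text{with error at most}\quad 2M_1\beta+C_0^r(M_r\ep^r+\eta)\,\|x\|/\ep .
\end{align*}
Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Replacing $y$ and $x$ by $[y]_I$ and $[x]_I$ accounts for the terms in $\beta$. List the
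nonzero digits of $y$, and then those of $x$, as $\zeta_1,\dots,\zeta_k$. Collect their
coefficients $2^{-i}$ in a vector $v$ for $y$ and a vector $\sigma$ for $x$. Put
\[ G(w)=F\Big([y]_0+\sum_{i=1}^kw_i\zeta_i\Big). \]
Since $[x]_0=0$, we need $G(v,0)$ and $G(v,\sigma)-G(v,0)$. The $\ell^1$ norms satisfy
$|v|_1\le1$ and $|\sigma|_1\le1$. If $i_0$ is the index of the first nonzero digit of $x$,
then $\|x\|\ge2^{-i_0-1}\ep$. Thus we also have $|\sigma|_1\le4\|x\|/\ep$.

We replace $G$ by its Newton interpolant
\[ \mathcal NG(w)=\sum_{|\alpha|<r}\binom w\alpha\,\partial_+^\alpha G(0),\qquad
\binom w\alpha=\prod_i\binom{w_i}{\alpha_i}, \]
where $\partial_+^\alpha$ is the forward difference with unit steps. It uses the values
$G(\alpha)$ with $|\alpha|<r$. These are at most $(k+1)^{r-1}$ values of $F$, at grid points
within $r\ep$ of $y$.

The operator $\mathcal N$ reproduces polynomials of degree less than $r$. In estimating its
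error we may therefore replace $G$ by its Taylor remainder $\widetilde G$ of order $r$ at
$0$. Using $\|[x]_I\|\le2\|x\|$, we have
\[ \|\widetilde G(w)\|\le\frac{M_r(\ep|w|_1)^r}{r!},\qquad
\|\widetilde G(v,\sigma)-\widetilde G(v,0)\|\le2^rM_r\ep^{r-1}\|x\| . \]
Each difference $\partial_+^\alpha\widetilde G(0)$, with the errors in the returned values
included, has norm at most $(2e)^r(M_r\ep^r+\eta)$.

Finally, $|\binom sa|\le s$ for $0\le s\le1$ and $a\ge1$. At $w=(v,0)$, the sum of the
$|\binom w\alpha|$ is thus at most $\prod_i(1+rv_i)\le e^r$. In
$\mathcal N\widetilde G(v,\sigma)-\mathcal N\widetilde G(v,0)$ only the multi-indices that
involve a digit of $x$ remain. Their absolute coefficients sum to at most
\[ e^r\big(e^{r|\sigma|_1}-1\big)\le e^{2r}|\sigma|_1\le4e^{2r}\|x\|/\ep . \]
Both bounds follow.
\end{proof}

\begin{remark}
Let $F$ be autonomous and analytic, with $\|D^kF\|\le M\,k!$ for all $k\ge0$, and let
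$\eta=0$. For small $\ep$ take $r=\lfloor1/(eC_0\ep)\rfloor$, $\beta=e^{-r}$ and $x=0$.
Since $C_0^r\,r!\,\ep^r\le e^{-r}$, the lemma gives Runge--Kutta methods with
\[ \Err=O(\dt^p)+O(e^{-c/\ep}), \]
at a cost per step that depends on $\ep$ but not on $d$. This floor is optimal up to the
value of $c$, because $e^{-2\pi/\ep}\sin(2\pi u_1/\ep)$ obeys the same derivative bounds and
vanishes on $\G$.
\end{remark}

\subsection{A multilevel method with bounded average cost}\label{sec:multi}
A general stage value has many nonzero digits, and by Theorem \ref{thm:barrier} no fixed
number of evaluations per step can deal with them all. We spread the work over many steps.
At every step we evaluate $F$ on a nearby curve with only a few digits. The later digits
enter through corrections that are small and smooth in time, and so are computed rarely.

The method has parameters $r$, $p$ and a target accuracy $\delta$:
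\begin{equation}\label{delta}
p=r,\quad\delta=\dt^r+\ep^r+\eta\quad\text{on }\cF_r;\qquad\qquad
\delta=\dt^p+\eta\quad\text{on }\cP_{r,p}.
\end{equation}
Let $N=2^L$, $\dt=1/N$, $J=\lceil L/2\rceil$ and $H_j=2^j\dt$. A \emph{block of level $j$},
for $0\le j\le J$, is an interval $[a,a+H_j]\subset[pH_J,1]$ with $a\in H_j\Z$. Its local
variable is $\xi=(t-a)/H_j$. Its \emph{nodes} are $\xi=i/2^\mu$, $0\le i<2^\mu$, where $\mu$
is the least integer with $2^\mu\ge rp$.

\medskip\noindent\textbf{Start.}
Compute the first $\min\{N,p2^J\}$ steps by an explicit Runge--Kutta method of order $p$.
Obtain each function value from Lemma \ref{lem:digits} with $\beta=\delta$ and $x=0$.

\medskip\noindent\textbf{Prediction and rounding.}
On reaching the left end $a$ of a block of level $j$, let $P_j$ be the polynomial of degree
less than $p$ that interpolates the computed solution at $a,a-H_j,\dots,a-(p-1)H_j$. Expand
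it in powers of $\xi$ and round each coefficient to $2^{-2p(j+1)}\G$. Call the result $Q_j$,
and put $R_j=P_j-Q_j$. Since $p4^{-p}\le\frac14$, we have on the block
\begin{equation}\label{Rj}
\|R_j(t)\|\le\tfrac18\,2^{-2pj}\ep .
\end{equation}

\medskip\noindent\textbf{Evaluation.}
Define
\begin{align*}
\phi_0(t)&=F(t,Q_0)&&\text{on each block of level }0,\\
\phi_j(t)&=F(t,Q_{j-1}+R_{j-1}-R_j)-F(t,Q_{j-1})&&\text{on each block of level }j-1,
\quad1\le j\le J .
\end{align*}
All the polynomials involved are known at the left end of the block. At that time, compute
$\phi_j$ at the nodes of the block by Lemma \ref{lem:digits} with $\beta=2^{-j}\delta$. For
$j=0$ take $y=Q_0$ and $x=0$. For $j\ge1$ take $y=Q_{j-1}$ and $x=R_{j-1}-R_j$, which is
allowed by \eqref{Rj}. Let $g_j$ be the polynomial of degree less than $2^\mu$ through the
computed values.

\medskip\noindent\textbf{Update.}
\begin{equation}\label{update}
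u^{n+1}=u^n+\int_{t_n}^{t_{n+1}}\sum_{j=0}^Jg_j(t)\,dt .
\end{equation}

\begin{theorem}\label{thm:main}
On $\cF_r$ this method makes at most $CN$ evaluations in total, and
\[ \Err\le C(\dt^r+\ep^r+\eta). \]
On $\cP_{r,p}$, provided $\dt^p+\eta\le c$, it makes at most $CN$ evaluations, all at grid
points of norm at most $C$, and for every $\ep\le\frac12$
\[ \Err\le C(\dt^p+\eta). \]
\end{theorem}

\begin{proof}
We first bound the error, and then use that bound to count the evaluations. Let
$E_n=\max_{k\le n}\|u^k-u(t_k)\|$. In both classes $u$ has $p$ derivatives bounded by $C$.
On $\cP_{r,p}$ we argue under the induction hypothesis $E_n\le1$. All points that occur then
lie in a ball of radius $C$, on which the derivatives of $F$ are bounded by $C$, and Lemma
\ref{lem:digits} applies with $M_r=0$. The bound $E_n\le C\delta$ closes this induction when
$\delta\le c$.

\emph{Accuracy.} During the start every function value has error at most $C\delta$, so
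$E_n\le C\delta$. Consider a later step $[t_n,t_{n+1}]$ and the blocks that contain it. On
the whole of the block of level $j$,
\begin{equation}\label{pred}
\|P_j-u\|\le C(H_j^p+E_n).
\end{equation}
We compare $\phi_j$, on its block, with
\[ \psi_0=F(t,u-R_0),\qquad\psi_j=F(t,u-R_j)-F(t,u-R_{j-1}),\quad j\ge1 . \]
These functions telescope. By \eqref{Rj} and $2^{-2J}\le\dt$, on the current step
\begin{equation}\label{tele}
\sum_{j=0}^J\psi_j=F(t,u-R_J)=u'+O(\dt^p).
\end{equation}
We claim that
\begin{equation}\label{claim}
\|g_j-\psi_j\|\le C2^{-j}(\delta+E_n),\qquad0\le j\le J .
\end{equation}
Interpolation at the nodes has a fixed Lebesgue constant, so it is enough to bound the
following three quantities by the right-hand side.

(a) \emph{The error in the computed values of $\phi_j$.} By Lemma \ref{lem:digits} and
\eqref{Rj}, it is at most $C2^{-j}\delta$.

(b) \emph{The difference $\phi_j-\psi_j$.} We have $\phi_0=F(t,P_0-R_0)$, so \eqref{pred}
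settles the case $j=0$. For $j\ge1$ we have
$\phi_j=F(t,P_{j-1}-R_j)-F(t,P_{j-1}-R_{j-1})$. The bound on $D^2F$ gives
\[ \|\phi_j-\psi_j\|\le C\|P_{j-1}-u\|\,\|R_j-R_{j-1}\|\le C2^{-pj}(\dt^p+E_n). \]

(c) \emph{The distance of $\psi_j$ from the polynomials of degree less than $2^\mu$.} Put
$A_k(t)=D^kF(t,u(t))$. For $R=R_j$ or $R=R_{j-1}$, Taylor's theorem gives
\[ F(t,u-R)=\sum_{k<r}\frac{(-1)^k}{k!}A_k(t)[R,\dots,R]+O(\|R\|^r), \]
with no remainder on $\cP_{r,p}$. The function $A_k$ has $r-k$ bounded derivatives on
$\cF_r$, and $p$ bounded derivatives on $\cP_{r,p}$. Replace it by its Taylor polynomial in
$t$, of degree $r-k-1$ or $p-1$ respectively. Since $R$ has degree less than $p$ on the
block, the sum becomes a polynomial of degree less than $rp$. For $j\ge1$ the terms with
$k=0$ cancel in $\psi_j$. By \eqref{Rj}, the distance is then at most
\begin{align*}
C\sum_{k=1}^r(2^{-2rj}\ep)^k(2^j\dt)^{r-k}&\le C2^{-j}(\dt^r+\ep^r)&&\text{on }\cF_r,\\
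C\,2^{-2pj}(2^j\dt)^p&\le C2^{-j}\dt^p&&\text{on }\cP_{r,p}.
\end{align*}
For $j=0$ the term with $k=0$ adds $C\dt^p$. This proves \eqref{claim}.

Summing \eqref{claim} over $j$ and using \eqref{update} and \eqref{tele}, we find
\[ E_{n+1}\le E_n+C\dt\,(\delta+E_n). \]
Hence $E_N\le C\delta$.

\emph{Cost.} During the start, $\delta\ge2^{-pL}$, so each stage value has at most $pL$
digits. The start therefore takes at most $C2^{L/2}(L+1)^{r-1}\le CN$ evaluations.

At a node used for $\phi_0$, the point $Q_0$ has at most $2p+p\mu$ nonzero digits. Now let
$j\ge1$ and consider a node of a block of level $j-1$. The local variables of levels $j-1$
and $j$ are both multiples of $2^{-\mu-1}$ there. Consequently
\[ Q_{j-1},\,Q_j\in2^{-\kappa}\G,\qquad\kappa=2p(j+1)+p(\mu+1). \]
In particular, $y=Q_{j-1}$ has at most $\kappa$ nonzero digits. The increment is
\[ x=R_{j-1}-R_j=(Q_j-Q_{j-1})+(P_{j-1}-P_j). \]
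Both predictors approximate $u$. By \eqref{pred} and $E_N\le C\delta$, the point $x$ lies
within $C2^{pj}\delta$ of $2^{-\kappa}\G$. Since $\beta=2^{-j}\delta$, \eqref{gap} gives
$k_\beta(x)\le C(j+1)$.

Each value of $\phi_j$ thus costs at most $C(j+1)^{r-1}$ evaluations, and at most $C2^{-j}N$
such values are needed. The total is at most
\[ CN\sum_{j\ge0}2^{-j}(j+1)^{r-1}\le CN. \qedhere\]
\end{proof}

\begin{corollary}
Let $r\ge2$. The smallest worst-case error on $\cF_r$ of a deterministic method with at most
$N$ evaluations lies between $c(N^{-r}+\ep^r+\eta)$ and $C(N^{-r}+\ep^r+\eta)$, for all
$N\ge1$ and $d\ge2$.
\end{corollary}
\begin{proof}
The lower bound is Proposition \ref{prop:all}. For the upper bound, apply Theorem
\ref{thm:main} with the largest $L$ that the budget allows. If there is none, then $N\le C$,
and it suffices to return $u_0$.
\end{proof}

As an example of the polynomial case, take $u'=B(u,u)+Au+f(t)$, where $A$ and $B$ have short
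fixed point coefficients and $f$ is $C^p$. At grid points the two expensive terms can be
evaluated exactly in integer arithmetic. As long as the solution is bounded, Theorem
\ref{thm:main} gives convergence of order $p$, and neither the word length of these
evaluations nor their average number per step grows as $\dt\to0$.

\section{Conclusions}
Errors in the values of $F$ and rounding of its arguments look alike in the order conditions
for perturbed Runge--Kutta methods, but they impose different limits. To solve problems in
$\cF_r$ to accuracy $\delta$, a deterministic method needs about $\delta^{-1/r}$ evaluations
with values accurate to about $\delta$, while a grid spacing of about $\delta^{1/r}$ is
enough for the stage values, in every dimension. For polynomial fields a fixed spacing is
enough. One-step methods reach the floor $\ep^m$ on sufficiently smooth fields with
$\Theta(m^2)$ evaluations per step. With a fixed number of evaluations they cannot reach the
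optimal floor on $\cF_r$.

These results count evaluations of $F$. We have not measured running times, and the constants
grow with $r$ and with the bounds on the derivatives of $F$. The sharp constant in the
$\Theta(m^2)$ law remains open, as does a version of Theorem \ref{thm:main} that is uniform
in stiffness.

\begin{thebibliography}{99}
\bibitem{Barad} M. F. Barad, \emph{A wider state, not wider arithmetic, for single-precision
time integration}, arXiv:2611.05365, 2026.
\bibitem{BP} E. Bombieri and J. Pila, \emph{The number of integral points on arcs and
ovals}, Duke Math. J., 59 (1989), pp. 337--357.
\bibitem{BGG} B. Burnett, S. Gottlieb, and Z. J. Grant, \emph{Stability analysis and
performance evaluation of mixed-precision Runge--Kutta methods}, arXiv:2212.11849, 2022.
\bibitem{Celledoni} E. Celledoni, B. Owren, L. Ruthotto, and T. N. Yang, \emph{Mixed
precision training of neural ODEs}, arXiv:2510.23498, 2025.
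\bibitem{SR} M. Croci, M. Fasi, N. J. Higham, T. Mary, and M. Mikaitis, \emph{Stochastic
rounding: implementation, error analysis and applications}, R. Soc. Open Sci., 9 (2022),
211631.
\bibitem{Croci} M. Croci and G. Rosilho de Souza, \emph{Mixed-precision explicit stabilized
Runge--Kutta methods for single- and multi-scale differential equations}, J. Comput. Phys.,
464 (2022); arXiv:2109.12153.
\bibitem{DD} I. Daubechies and R. DeVore, \emph{Approximating a bandlimited function using
very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order},
Ann. of Math., 158 (2003), pp. 679--710.
\bibitem{Driscoll} J. Driscoll, S. Gottlieb, Z. J. Grant, C. Herrera, T. S. Kakumanu,
M. H. Sawicki, and M. Stephens, \emph{Stable corrections for perturbed diagonally implicit
Runge--Kutta methods}, arXiv:2603.24451, 2026.
\bibitem{Grant} Z. J. Grant, \emph{Perturbed Runge--Kutta methods for mixed precision
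applications}, J. Sci. Comput., 92 (2022); arXiv:2012.13055.
\bibitem{HNW} E. Hairer, S. P. N{\o}rsett, and G. Wanner, \emph{Solving Ordinary
Differential Equations I}, 2nd ed., Springer, 1993.
\bibitem{Heinrich} S. Heinrich, \emph{Multilevel Monte Carlo methods}, in Large-Scale
Scientific Computing, Lecture Notes in Comput. Sci. 2179, Springer, 2001, pp. 58--67.
\bibitem{KP} B. Kacewicz and P. Przyby{\l}owicz, \emph{On the optimal robust solution of
IVPs with noisy information}, Numer. Algorithms, 71 (2016), pp. 505--518.
\bibitem{Ozaki} K. Ozaki, T. Ogita, S. Oishi, and S. M. Rump, \emph{Error-free
transformations of matrix multiplication by using fast routines of matrix multiplication and
its applications}, Numer. Algorithms, 59 (2012), pp. 95--118.
\bibitem{Toom} A. L. Toom, \emph{The complexity of a scheme of functional elements realizing
the multiplication of integers}, Soviet Math. Dokl., 1963, pp. 714--716.
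\bibitem{Yu} Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and S. Avestimehr,
\emph{Lagrange coded computing: optimal design for resiliency, security, and privacy}, in
Proceedings of AISTATS, 2019.
\end{thebibliography}

\end{document}
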